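# The Cube-Root Cost of Synchronization in Dynamic Spectrum Access with Unknown Model and Imperfect Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed secondary users look for idle channels with unknown statistics, using detectors that make errors. Each transmitter must keep its receiver on the same channel, and it can send control information only in place of data. Liu and Zhao proved that the optimal system regret in this setting has order $\log T$. We determine its leading constant and the order of its second term. We construct a decentralized policy, independent of the horizon, with regret at most $L(\Theta)\log T+O((\log T)^{1/3})$, where $L(\Theta)$ is the constant of the genie-aided centralized system. The policy is fair, and its regret stays of order $(\log T)/\Delta$ as the channel gap $\Delta$ shrinks. When both false alarms and missed detections occur, we prove that the exponent $1/3$ cannot be lowered. This converse holds for policies whose regret is polynomial in $\log T$ and $1/\Delta$, under an explicit condition that covers the example of Liu and Zhao. The cube-root term is caused by synchronization: it disappears if control packets are free or if either type of sensing error is absent.**

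***Index Terms*—Dynamic spectrum access, imperfect sensing, decentralized multi-armed bandit, second-order regret, transceiver synchronization, level-triggered sampling.**

## I. Introduction

We consider the spectrum access problem of Liu and Zhao [1]. There are $M$ secondary users and $N>M$ channels with unknown idle probabilities. In every slot, each user senses one channel and transmits if the channel appears idle. A transmission fails if the channel was in fact busy or if another user also transmitted, and the sender is not told which happened. The users share the goal of maximizing total throughput but have no link to one another. Performance is measured by the *system regret*, the throughput lost relative to a scheduler that knows the channel statistics.

### A. Learning from Observations That the Receiver Does Not See

A user consists of a transmitter and a receiver, which must tune to the same channel. Both know whether a packet was acknowledged. When none was, only the transmitter knows whether it stayed silent or transmitted in vain. This distinction carries information about the channel, but acting on it requires a control packet, which displaces a data packet.

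The following heuristic describes the resulting tradeoff. By time $T$, the log-likelihood ratio against each inferior channel must have reached about $\log T$. The receiver can predict the drift of this ratio but not its fluctuations. Keeping the receiver's copy within $h$ of the true value takes about $(\log T)/h^2$ control packets. Allowing for the remaining error takes about $h$ extra observations. The sum is smallest at $h\asymp(\log T)^{1/3}$. We prove that this is the true order.

### B. Main Results

The main theorem of [1] states that the optimal regret is of order $\log T$. Its lower bound has an explicit constant $L(\Theta)$, while its upper bound has an unspecified one. We sharpen the theorem to

$$R_T=L(\Theta)\log T+\text{a term of order }(\log T)^{1/3}.$$

The upper bound holds at every horizon. The matching lower bound holds along an unbounded sequence of horizons, under the conditions of Theorem 1, and it applies even to a single user. If control packets are free, or if one of the two error probabilities is zero, a variant of the policy has a remainder polynomial in $\log\log T$ (Theorem 4).

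The policy must also coordinate the users through noisy collisions at a cost of $o(\log T)$. Each user collects only a $1/M$ share of the necessary evidence, and the shares are never exchanged. Instead, the schedule ensures that a wrong allocation can go unnoticed only if $M$ independent sets of observations are misleading at the same time.

### C. Related Work

The centralized regret constants are due to Lai and Robbins [2] and Anantharam *et al.* [3]. For centralized single-play bandits, the second-order term is known to have order $\log\log T$ [4], [5]. Our regularity condition is a relaxed form of the uniform super-fast convergence of Garivier, Ménard and Stoltz [5], and Lemma 2 is a variant of their bound.

Boursier and Perchet [6] used deliberate collisions to approach centralized performance. Wang *et al.* [7] attained the exact centralized constant when collisions are observed without error. As in their policy, we explore only in place of the $M$th best channel. Rotating the users over the best channels comes from [1], [8].

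Without collision observations, logarithmic bounds were obtained in [9], [10], and with noisy collision rewards in [11], [12]. These bounds do not match the centralized constant. The use of jamming as a veto appears in [10]. The recent paper [13] studies synchronization in a different sense, namely giving the players distinct identifiers. In [6], [7] and [9]–[13], a player is a single decision maker, so the transmitter–receiver constraint does not arise. We know of no earlier bound that determines its cost.

Our control packets use level-triggered sampling of a log-likelihood ratio. This technique was developed for sequential detection by Fellouris and Moustakides [14] and applied to spectrum sensing in [15]. A cube-root balance between a fixed adjustment cost and a tolerance band is familiar from the cash management model of Miller and Orr [16]. Our fallback routine is a form of successive elimination [17].

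## II. Network Model

Channel $n$ is idle with probability $\theta_n\in(0,1)$, independently across channels and slots. Write $\Theta=(\theta_1,\dots,\theta_N)$. A detector reports an idle channel as busy with probability $\epsilon$, and a busy channel as idle with probability $\delta$. Detectors are independent given the channel states. We assume $\epsilon+\delta<1$ and $\epsilon\le1/2$. The latter makes it optimal to place users on distinct channels when $\Theta$ is known [1, footnote 5].

A user transmits exactly when it detects an idle channel, so the primary collision constraint of [1] is always met. An error-free ACK is returned if the channel is idle and nobody else transmits on it. We call a channel *shared* in a slot if at least two users sense it.

The users know $M,N,\epsilon,\delta$ and their own indices. They have a common slot clock and a common numbering of the channels. The policy of [1] needs neither the common numbering nor the values of $\epsilon$ and $\delta$; ours uses both.

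A transmitter that is alone on a channel with parameter $\theta$ sees one of three outcomes:

$$p_\theta(\mathsf{ack})=(1-\epsilon)\theta,\qquad p_\theta(\mathsf{nak})=\delta(1-\theta),\qquad p_\theta(\mathsf{off})=\epsilon\theta+(1-\delta)(1-\theta).$$

Here $\mathsf{nak}$ is a failed transmission and $\mathsf{off}$ is no transmission. We omit $\mathsf{nak}$ if $\delta=0$.

Let $G(x,v)$ be the Kullback–Leibler divergence of $p_x$ from $p_v$. Let $I(\theta)=\sum_y(\partial_\theta p_\theta(y))^2/p_\theta(y)$, which is at least $1/2$. Since $p_\theta$ is affine in $\theta$,

$$G(x,v)=\int_x^v(z-x)I(z)\,dz\ \ge\ \frac{(v-x)^2}{4},\tag{1}$$

$$\sum_y p_\theta(y)\frac{p_x(y)}{p_v(y)}=1+(\theta-v)(x-v)I(v).\tag{2}$$

## III. A Decentralized MAB Formulation

Every packet is either a data packet or a control packet, and only delivered data packets earn a reward. The transmitter may use all its observations to choose the type and the control content. The *common history* of a user consists of its channel choices, its ACKs, the contents of its delivered control packets, and any randomness agreed on in advance. As in [1], the choice of channel must be a function of the common history, and policies do not depend on the horizon.

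Let $\theta_*$ be the $M$th largest entry of $\Theta$. Let $\Delta=\Delta(\Theta)$ be its distance to the nearest other entry, and assume $\Delta>0$. Let $A_*$ be the set of the $M$ best channels. Call the other channels *inferior*, and put $\Delta_n=\theta_*-\theta_n$. Define

$$R_T(\Theta)=T(1-\epsilon)\sum_{n\in A_*}\theta_n-\mathbb E[\text{number of data packets delivered by slot }T],$$

$$L(\Theta)=\sum_{n\notin A_*}w_n,\qquad w_n=\frac{(1-\epsilon)\Delta_n}{G(\theta_n,\theta_*)}.$$

The constant $L(\Theta)$ is that of [1, Lemma 1].

Suppose $k_n$ users sense channel $n$ in some slot. A packet is delivered there with probability $(1-\epsilon)\phi(k_n)\theta_n$, where $\phi(0)=0$, $\phi(1)=1$, and $\phi(k)=k\epsilon^{k-1}\le1$ for $k\ge 2$. Since $\sum_nk_n=M$, the expected shortfall in deliveries, which we call the *loss* of the slot, equals

$$(1-\epsilon)\Big\{\sum_{n\in A_*}\big[(1-\phi(k_n))\theta_n+(k_n-1)\theta_*\big]+\sum_{n\notin A_*}\big[k_n\theta_*-\phi(k_n)\theta_n\big]\Big\}.\tag{3}$$

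Every square bracket is nonnegative. A slot in which an inferior channel $n$ is sensed loses at least $(1-\epsilon)\Delta_n$. A slot with a shared channel loses at least $(1-\epsilon)\theta_*$. The *cost* of a slot is its loss plus the number of control packets delivered in it. Then $R_T$ is the expected total cost.

Call a policy *regular* if, for every $\kappa>0$, there are constants $C,\alpha>0$ such that

$$R_T(\Theta)\le C\big(\log T/\Delta(\Theta)\big)^\alpha\qquad\text{for all }T\ge3,\ \Theta\in[\kappa,1-\kappa]^N.\tag{4}$$

A lower bound must also account for several users sensing one channel together. Let $G_k$ be the analogue of $G$ for the joint outcomes of $k$ users on one channel. Joint sensing is less cost-effective than sensing alone if

$$\frac{k(\theta_*-\epsilon^{k-1}\theta_n)}{G_k(\theta_n,\theta_*)}>\frac{\Delta_n}{G(\theta_n,\theta_*)}\qquad\text{for all }n\notin A_*,\ 2\le k\le M.\tag{5}$$

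This holds trivially for $M=1$. Sec. V gives a simple sufficient condition for general $M$. Let $K_{\rm sh}(T)$ be the number of slots up to $T$ that have a shared channel.

**Theorem 1.**

*(a) There is a regular decentralized policy such that, for every $\Theta$,*

$$R_T(\Theta)\le L(\Theta)\log T+O\big((\log T)^{1/3}\big)\qquad\text{and}\qquad\mathbb E K_{\rm sh}(T)=O(1).$$

*(b) Fix $\Theta$ and a regular policy. Suppose that either (5) holds or $\mathbb EK_{\rm sh}(T)=o((\log T)^{1/3})$. Then*

$$\liminf_{T\to\infty}\frac{R_T(\Theta)-L(\Theta)\log T}{(\log T)^{1/3}}\ge0.$$

*If also $\epsilon\delta>0$, there is a constant $\beta(\Theta)>0$, independent of the policy, such that*

$$\limsup_{T\to\infty}\frac{R_T(\Theta)-L(\Theta)\log T}{(\log T)^{1/3}}\ge\beta(\Theta).$$

*Proof:* Part (a) is proved in Sec. IV. We prove (b) through three lemmas.

For an inferior channel $n$, let $\ell_n(t)$ be the log-likelihood ratio of $\theta_n$ against $\theta_*$, computed from the joint outcomes of all transmitters on that channel up to slot $t$. Call a slot *signalling* if a control packet is delivered or a channel is shared. Let $K(t)$ count the signalling slots up to $t$.

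**Lemma 1.** *There is $c_0>0$, independent of the policy, such that*

$$R_t\ge\sum_{n\notin A_*}w_n\mathbb E\ell_n(t)+c_0\mathbb EK(t)-o\big((\log t)^{1/3}\big).$$

*Proof:* The conditional mean increment of $\ell_n$ is $G_{k_n}(\theta_n,\theta_*)$, with $G_0=0$. Multiplied by $w_n$, this equals the contribution of channel $n$ to (3) when $k_n\le1$. Under (5), it is smaller than that contribution by a positive constant when $k_n\ge2$. A shared channel in $A_*$ contributes at least $(1-\epsilon)\theta_*$, and a delivered control packet costs one. Summing over slots proves the claim under (5), with no error term. Without (5), the same inequality holds after subtracting a constant times $\mathbb EK_{\rm sh}(t)$. ∎

**Lemma 2.** *There is a constant $C$ such that, for all large $t$ with $R_t\le2L(\Theta)\log t$ and all inferior $n$,*

$$\mathbb E(\log t-\ell_n(t))^+\le C\log\log t.$$

*Proof:* Let $\tau$ be the number of slots up to $t$ in which $n$ is sensed. By (3) and Markov's inequality, $\Pr(\tau>\log^3t)\le C/\log^2t$.

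Let $\eta=(\log t)^{-3}$, and obtain $\Theta'$ by replacing $\theta_n$ with $\theta_*+\eta$. For large $t$ we have $\Delta(\Theta')=\eta$, and under $\Theta'$ every slot in which $n$ is not sensed loses at least $(1-\epsilon)\eta$. Hence (4) gives

$$\Pr\nolimits_{\Theta'}(\tau\le\log^3t)\le C(\log t)^{4\alpha+3}/t.$$

The probability of any joint outcome on a channel is a mixture with weights $\theta$ and $1-\theta$. Its logarithmic derivative is therefore at most $1/\min(\theta,1-\theta)$ in absolute value. So on $\{\tau\le\log^3t\}$, the log-likelihood ratio of $\Theta$ against $\Theta'$ is at most $\ell_n(t)+C$. With $y=(4\alpha+5)\log\log t$, a change of measure gives

$$\Pr\nolimits_\Theta\big(\tau\le\log^3t,\ \ell_n(t)\le\log t-y\big)\le Ce^{-y}(\log t)^{4\alpha+3}=C/\log^2t.$$

Finally, $\mathbb Ee^{-\ell_n(t)}=1$ implies $\mathbb E(-\ell_n(t))^+\le1$. Thus $\mathbb E(\log t-\ell_n(t))^+\le y+C/\log t+1$. ∎

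The next lemma shows that the likelihood ratio cannot be steered without signalling.

**Lemma 3.** *Suppose $\epsilon\delta>0$ and fix an inferior $n$. There is $C_0$, independent of the policy, such that for all $t<t'$, $q\ge1$ and $0\le y\le q^2/2$,*

$$\Pr\big(K(t')=K(t),\ |\ell_n(t')-\ell_n(t)-q^2|\le y\big)\le C_0(1+y)/q.$$

*Proof:* Condition on the whole history up to $t$ and on the policy's randomness. Run an auxiliary system from that point, with the same channel states and detector noise, in which every packet is a data packet. Stop it at $t'$, or just before the first slot in which a channel would be shared. Let $V$ be its increment of $\ell_n$. An undelivered control packet does not enter any common history. So on $\{K(t')=K(t)\}$ the two systems coincide, and $V=\ell_n(t')-\ell_n(t)$.

In the auxiliary system, the channel choices and the stopping time are functions of the ACKs. Condition on all the ACKs, and let $\nu$ be the number of slots in which $n$ is sensed without an ACK. The outcomes of these slots are conditionally independent. Each is $\mathsf{nak}$ with probability $\delta(1-\theta_n)/(1-(1-\epsilon)\theta_n)\in(0,1)$.

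Write $z_o=\log(p_{\theta_n}(o)/p_{\theta_*}(o))$ for an outcome $o$. Then $z_{\mathsf{ack}}<0<z_{\mathsf{nak}}$. Also $z_{\mathsf{off}}<z_{\mathsf{nak}}$, because $p_\theta(\mathsf{off})/(1-\theta)$ is strictly increasing when $\epsilon>0$.

Thus $V$ is a constant plus $z_{\mathsf{nak}}-z_{\mathsf{off}}$ times a binomial variable with $\nu$ trials. The event $|V-q^2|\le y$ is possible only if $\nu\ge q^2/(2z_{\mathsf{nak}})$. It allows $O(1+y)$ values of the binomial variable, each of probability $O(\nu^{-1/2})$. ∎

We now finish the proof of (b). By Lemmas 1 and 2, whenever $R_t\le2L(\Theta)\log t$,

$$\sum_{n\notin A_*}w_n\mathbb E|\ell_n(t)-\log t|+c_0\mathbb EK(t)\le R_t-L(\Theta)\log t+o\big((\log t)^{1/3}\big).\tag{6}$$

This proves the claim on the limit inferior.

Suppose the limit superior is less than a finite $b>0$. Then (6) applies for all large $t$, and its right side is at most $b(\log t)^{1/3}$. For a large integer $q$, put $t_i=\lceil\exp(q^3+iq^2)\rceil$ for $0\le i\le q$. Then $(\log t_i)^{1/3}\le2q$, so $\mathbb EK(t_q)\le2bq/c_0$. Some $i<q$ therefore satisfies

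$$\Pr\big(K(t_{i+1})>K(t_i)\big)\le2b/c_0.$$

For a fixed inferior $n$, (6) also gives

$$\mathbb E|\ell_n(t_{i+1})-\ell_n(t_i)-q^2|\le4bq/w_n+1.$$

Apply Markov's inequality and Lemma 3 with $y=q/(2C_0)$ to obtain

$$1\le\frac{2b}{c_0}+\frac{8C_0b}{w_n}+\frac12+o(1).$$

Hence $b\ge\beta(\Theta):=(4/c_0+16C_0/w_n)^{-1}$. ∎

The same proof applies to a central scheduler that sees the common histories of all users.

## IV. A Decentralized Policy with the Optimal Second-Order Exponent

We call the policy SELT, for Shared Evidence with Level-Triggered synchronization.

### A. The General Structure

Each user holds a *label* $a=(a_1,\dots,a_M)$, a list of distinct channels with $a_1<\dots<a_{M-1}$. The label is *correct* if it lists $A_*$ and $a_M$ is the $M$th best channel. Under *rotation* $i$, user $m$ senses entry $m+i$ of its own label, with indices taken modulo $M$.

Slots are grouped into *periods* of length $MN+M^3N$, with two kinds of slots.

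- **Reserved slots**, indexed by a user and a channel. In slot $(m,n)$, each user applies to its own label the rotation that would put user $m$ on $n$ if $n$ is listed, and on the last entry otherwise. If user $m$ does not list $n$, it may sense $n$ in place of its last entry.
- **Test slots**, indexed by $(r,n,i,i')$ with $r,i,i'\in\{1,\dots,M\}$ and $n$ a channel. A user applies rotation $i$ if $a_r=n$, and rotation $i'$ otherwise. A user that is *jamming* senses $n$ instead. It still transmits only if it detects an idle channel.

**Lemma 4.** *The following hold in every period.*

1. *Whatever the labels, no user other than $m$ senses $n$ in reserved slot $(m,n)$.*
2. *If all labels are equal and nobody jams, no channel is shared, and each user is scheduled equally often on each listed channel.*
3. *Two non-jamming users meet in some test slot if and only if their labels are different and have a channel in common.*
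4. *A jamming user meets every non-jamming user in some test slot.*

*Proof:* For 1), another user either does not list $n$ or uses a rotation that assigns $n$ to $m$. For 2), equal labels give equal rotations, and all rotations occur equally often.

For 3), users with equal or disjoint labels clearly never meet. If $a\ne a'$, choose $(r,n)$ with $a_r=n\ne a'_r$. Then choose $i$ and $i'$ to place both users on a common channel.

For 4), a non-jamming user $m$ meets the jammer in a slot with $r=1$, $n=a_1$ and $i\equiv1-m$. ∎

To *probe* $n$, user $m$ senses it in reserved slot $(m,n)$ and appends the outcome to its *record* of $n$. By Lemma 4, the $MN$ records can be represented as initial segments of independent i.i.d. sequences with laws $p_{\theta_n}$. This remains true when coordination fails. The receiver knows the length of each of its records and which entries are ACKs.

Periods are grouped into *epochs* $j=1,2,\dots$, with parameters

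$$\Lambda=2^j,\quad \omega=\Lambda^{1/50},\quad h=\Lambda^{1/3},\quad\gamma=\omega^{-2},\quad W=\lceil\omega\Lambda\rceil,\quad s_0=\lceil\Lambda/\omega\rceil.$$

We add a subscript $j$ when needed. Epoch $j$ ends with period number $\lceil e^\Lambda\rceil$, and any unfinished step is then abandoned. Records are kept from one epoch to the next.

### B. Synchronization

A *round* consists of $2W$ periods. Jamming takes place only in its first half. In each test slot of that half, a non-jamming transmitter computes

$$Z=\frac{1-\epsilon}{1-\epsilon-\delta}\big(\mathbb 1\{\text{detected idle}\}-\delta\big)-\mathbb 1\{\text{ACK}\}.$$

On channel $n$, the mean of $Z$ is zero if the user is alone. It is at least $(1-\epsilon)^2\theta_n$ if the channel is shared. The user *hears* if the sum of these values exceeds $W\omega^{-1/4}$.

At the midpoint of the round, the transmitter forms a message from its hearing bit and the corrections of Step 5 below. There are at most $2\cdot3^N$ possible messages. If it heard nothing and has no correction, it sends only data. Otherwise it attempts to send the message in reserved slot $(m,a_M)$ of each remaining period of the round, until it receives an ACK.

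A message takes effect only if it is delivered. All other decisions use only the common history, so a transmitter and its receiver always choose the same channel.

Each user also has a *flag*, which is cleared at the start of each epoch. In a *guarded round*, the users whose flags are raised at its start jam. Every user that jams or hears then enters the fallback routine at the end of the round.

### C. Efficient Learning of the Best Channels

An *ACK estimate* is an empirical ACK frequency divided by $1-\epsilon$. Estimates determine a label by selecting the $M$ largest and placing the $M$th largest last, with ties broken by index. Let $\Gamma=\{1/\Lambda,\dots,1-1/\Lambda\}$. In epoch $j$, user $m$ proceeds as follows.

**Step 1 (top-up).** For $s_0$ periods, use the label from the most recent Step 2, initially $(1,\dots,M)$. In each period, probe every channel whose record is shorter than $s_0$.

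**Step 2 (label).** Let $x_n$ be the point of $\Gamma$ nearest to the ACK estimate from the record of $n$. Form the label $a$ from $(x_n)$. Raise the flag if $|x_n-x_{a_M}|<\gamma$ for some $n\ne a_M$.

**Step 3 (agreement).** Run one round without jamming, and raise the flag on hearing. Then run one guarded round.

**Step 4 (calibration).** For $\Lambda^4$ periods, follow the label and form fresh ACK estimates of the listed channels from the user's own reserved slots. Let $v$ be the largest point of $\Gamma$ that lies at least $1/\Lambda$ below all these estimates. Raise the flag if there is no such point, or if $v\le x_n$ for some unlisted $n$.

**Step 5 (tracking).** Run guarded rounds until the epoch ends. While unflagged, do the following for each unlisted $n$. If its record is $Y_1,\dots,Y_s$, the transmitter knows

$$S=\sum_{i\le s}\log\frac{p_{x_n}(Y_i)}{p_v(Y_i)}.$$

Both ends maintain a copy $\hat S$, initialized to $gs$, where $g=G(x_n,v)$. In a round that starts with period number $u$:

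- If $\hat S<\frac{\log u}{M}+2h$, probe $n$ once, in period $u$, and add $g$ to $\hat S$. If this would make the record longer than $\omega^5\Lambda$, raise the flag instead.
- If $|S-\hat S|>h$ at the midpoint, include the sign of $S-\hat S$ in the message. On delivery, this *correction* moves $\hat S$ by $h$ toward $S$.

**Fallback (until the epoch ends).** Start from the label $(1,\dots,M)$, with all channels *surviving*. Phase $i=1,2,\dots$ has two parts.

- For $4^{i+2}\Lambda$ periods, user 1 senses every surviving channel in its reserved slots and forms fresh ACK estimates. It then discards the channels whose estimates are more than $2^{1-i}$ below the $M$th largest, and forms a new label from the survivors.
- One round is run for each possible label, in a fixed order. If the new label differs from the current one, user 1 jams in the corresponding round. After these rounds, each user adopts the label of the last round in which it jammed or heard, if there is one.

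Only Steps 1 and 5 add to the records. In particular, no record is longer than $\omega^5\Lambda$ during epoch $j$.

### D. Second-Order Optimality

**Theorem 2.** *For every $\kappa>0$ there is $C=C(\kappa,M,N,\epsilon,\delta)$ such that, for all $\Theta\in[\kappa,1-\kappa]^N$ with $\Delta>0$ and all $T\ge3$, SELT satisfies*

$$R_T(\Theta)\le L(\Theta)\log T+\frac C\Delta\Big[(\log T)^{1/3}+\min\{\log T,\Delta^{-25}\}\Big].\tag{7}$$

The policy does not know $\kappa$.

*Proof:* Here and in the appendices, $c,C,j_0$ denote positive constants that depend only on $\kappa,M,N,\epsilon,\delta$, with $j_0$ sufficiently large. Put $\rho=\omega^2\Lambda^{-1/2}$.

Let $E_j$ be the event that, in each of the $MN$ i.i.d. sequences and at every length $s\ge s_0$, all empirical outcome frequencies are within $\rho$ of their probabilities. Let $F_j$ be the event that one of the following *faults* occurs in an operation completed during epoch $j$:

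- a non-jamming user hears although it shared no channel in the test slots of the half-round, or fails to hear although it shared one in a test slot of every period;
- a message is not delivered within its round;
- an estimate in Step 4 has error above $1/\Lambda$;
- an estimate in fallback phase $i$ has error above $2^{-i}$.

Call epoch $j$ *clean* if $j\ge j_0$, $\Delta\ge\gamma/2$, and $E_{j-1}\cap E_j\cap F_j^c$ occurs. Appendix A shows that the labels used in Steps 1–5 of a clean epoch are correct. A probe of an inferior channel $n$ then loses exactly $(1-\epsilon)\Delta_n$.

The *principal cost* of a user is the cost of its probes and correction packets in clean epochs. All other cost is *residual*. The theorem follows by adding the next two bounds.

**Lemma 5.** *The expected residual cost up to $T$ is at most $C\Delta^{-1}\min\{\log T,\Delta^{-25}\}$.*

*Proof:* See Appendix A.

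**Lemma 6.** *The expected principal cost of each user up to $T$ is at most $\frac1ML(\Theta)\log T+C\Delta^{-1}(\log T)^{1/3}$.*

*Proof:* See Appendix B. ∎

By (1), $L(\Theta)\le4N/\Delta$. So (7) gives $R_T\le C(\log T)/\Delta$, and SELT is regular. Each slot with a shared channel has residual cost at least $(1-\epsilon)\theta_*$, so Lemma 5 gives $\mathbb EK_{\rm sh}(T)=O(1)$. This proves Theorem 1(a).

The fairness property of [1] is retained. Let $R_{T,m}$ be $\frac TM(1-\epsilon)\sum_{n\in A_*}\theta_n$ minus the expected number of data packets delivered by user $m$.

**Theorem 3.** *Under SELT, for every $\Theta$ and $m$,*

$$R_{T,m}=\tfrac1ML(\Theta)\log T+O\big((\log T)^{1/3}\big).$$

*Proof:* For fixed $\Theta$, the residual cost of a period takes finitely many values. By Lemma 5, the expected number of periods in which it is positive is therefore bounded.

In every other period, nobody jams and all users hold one label that lists $A_*$. Otherwise some test slot would have positive loss. By Lemma 4, the local regret in such a period is the user's own principal cost. Lemma 6 now gives the upper bound.

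The lower bound follows from the upper bounds for the other users, the identity $\sum_mR_{T,m}=R_T$, and Theorem 1(b). ∎

## V. An Example

Condition (5) holds for every $M$ whenever

$$\theta_*\le\frac{(1-\delta)(1-2\epsilon)}{1-\delta-\epsilon}.\tag{8}$$

Indeed, direct calculation gives

$$z(1-z)I(z)=1-\frac{\epsilon(1-\delta)}{p_z(\mathsf{off})}.$$

Under (8), this is at least $1/2$ for $z\le\theta_*$. By (1), $2G(\theta_n,\theta_*)$ is then at least the divergence between Bernoulli laws with means $\theta_n$ and $\theta_*$. That divergence is at least $G_k(\theta_n,\theta_*)$, by data processing. Since $k(\theta_*-\epsilon^{k-1}\theta_n)>2\Delta_n$ for $k\ge2$, (5) follows.

The example in [1, Fig. 3] has $\epsilon=0.0854$, $\delta=0.1$ and $\theta_*=0.8$. The right side of (8) exceeds $0.91$. So in that example, no regular policy has regret at most $L(\Theta)\log T+o((\log T)^{1/3})$.

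## VI. Extensions and Discussions

The cube-root term requires both costly control packets and both kinds of sensing error.

**Theorem 4.** *Suppose that $\epsilon\delta=0$, or that control packets earn the same reward as data packets. Then there is a regular decentralized policy such that, for every $\Theta$,*

$$R_T(\Theta)\le L(\Theta)\log T+O\big((\log\log T)^{10}\big).$$

*Proof:* If $\epsilon\delta=0$, the ratio $p_x(y)/p_v(y)$ depends only on whether $y=\mathsf{ack}$, so the receiver can compute $S$. If control packets are free, the transmitter can report every probe outcome within its round. In either case, replace $\hat S$ by the receiver's computed value of $S$, and omit corrections. In the absence of faults, $\hat S=S$ at the start of every round. In the second case the transmitter also reports the outcome counts of its records during Step 3.

Take $\omega=j$ and $h=j^{10}$. Apart from the count of corrections in Appendix B, which is no longer needed, the appendices use the following properties of the parameters:

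- $\omega$ and $h$ increase to infinity, and $e^{-\omega^3}$ and $e^{-h}$ decay faster than every power of $\Lambda$;
- $\rho_{j-1}+\rho_j=o(\gamma_j)$ and $\omega^7=o(\Lambda^{1/2})$;
- $\omega^9=o(h)$ and $h=O(\Lambda)$.

All of these still hold. The residual cost remains at most $C(\log T)/\Delta$, and it remains bounded for fixed $\Theta$. The remainder in Lemma 6 becomes $Ch_J/\Delta$, where $J=O(\log\log T)$ is the last epoch. ∎

Several questions remain open. We determine the exponent of the second term but not its coefficient. We do not determine the optimum when (5) fails and a policy makes substantial use of joint sensing. The lower bound relies on one policy serving all horizons, and it does not apply to a policy designed for a single known $T$. Finally, the constants in (7) are large, and we make no claim about short horizons.

## VII. Conclusion

Decentralized users with imperfect detectors can attain the regret constant of the genie-aided system, and can share the regret equally. Keeping each receiver synchronized with its transmitter adds a term of order $(\log T)^{1/3}$. Under the conditions of Theorem 1, no regular policy avoids this term.

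## Appendix A. Proof of Lemma 5

The epochs before $j_0$ have bounded total length, so consider $j\ge j_0$.

*1) Faults and atypical records.* By the Azuma–Hoeffding inequality, a hearing decision is faulty with probability at most $\exp(-cW\omega^{-1/2})$. By Lemma 4, a message goes undelivered with probability at most $(1-\kappa/2)^W$. By Hoeffding's inequality, the two kinds of estimates are faulty with probabilities at most $2e^{-\Lambda^2/2}$ and $2e^{-8\Lambda}$.

All four bounds are at most $e^{-3\Lambda}$. An epoch has at most $Ce^\Lambda$ operations and costs at most $Ce^\Lambda$. Its expected cost on $F_j$ is therefore at most $Ce^{-\Lambda}$, which is summable over $j$.

Hoeffding's inequality also gives

$$\Pr(E_j^c)\le6MN\sum_{s\ge s_0}e^{-2s\rho^2}\le C\Lambda e^{-2\omega^3}.\tag{9}$$

From now on, assume that $F_j$ does not occur.

*2) Coordination.* If two labels from Step 2 differ and intersect, both users raise their flags in the first round of Step 3. A guarded round with a jammer sends all users to the fallback together. A guarded round without a jammer can therefore occur only when the labels are pairwise equal or disjoint, and then nobody hears.

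So the users enter the fallback simultaneously or not at all. During Steps 4 and 5, their labels are pairwise equal or disjoint.

*3) The fallback.* By Lemma 4, the users keep a common label throughout the fallback. Suppose that $A_*$ survives at the start of phase $i$. The $M$th largest estimate is then within $2^{-i}$ of $\theta_*$, so $A_*$ survives again. At the end of the phase:

- every survivor has mean at least $\theta_*-2^{2-i}$;
- every unlisted channel has mean at most $\theta_*+2^{1-i}$;
- the last entry of the label has mean within $2^{1-i}$ of $\theta_*$.

Thus the sampling part of phase $i$ loses at most $C2^{-i}$ per slot, and the whole phase costs at most $C(2^i\Lambda+W)$. After the first phase with $2^{2-i}<\Delta$, only $A_*$ survives and the label stays correct, so there is no further cost. The fallback therefore costs at most

$$C\big(\Lambda/\Delta+W\log(2/\Delta)\big).\tag{10}$$

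*4) Quiet rounds.* Call a round of Step 5 *quiet* if, at its start, no flag is raised and every user has

$$\hat S\ge\tfrac{\log u}M+2h,\qquad|S-\hat S|\le h$$

for each of its unlisted channels. Such a round has no probes, messages or jamming. If every user lists $A_*$, the labels are equal and the round costs nothing.

Otherwise there are at least $M$ pairs $(m,n)$ such that $n\in A_*$ and user $m$ does not list $n$. Indeed, if all labels are equal, every user supplies one such pair. If two labels are disjoint, every channel of $A_*$ is missing from at least one of them.

For each of these pairs, $x_n<v\le\theta_*\le\theta_n$ and $S\ge\frac{\log u}M+h$. So the following event $B_{m,n}(u)$ occurs: for some $s$ and some $x<v\le\theta_n$ in $\Gamma$, the sequence of $(m,n)$ satisfies

$$\prod_{i\le s}\frac{p_x(Y_i)}{p_v(Y_i)}\ge u^{1/M}e^h.$$

For fixed $x$ and $v$, the product is a nonnegative supermartingale by (2). Ville's maximal inequality and a union bound give $\Pr(B_{m,n}(u))\le\Lambda^2u^{-1/M}e^{-h}$.

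These events are independent across pairs. At least $M$ of them occur with probability at most $C\Lambda^{2M}e^{-h}/u$. The expected cost of all quiet rounds in the epoch is therefore at most

$$CW\Lambda^{2M}e^{-h}\sum_{u\le\lceil e^\Lambda\rceil}\frac1u\le C\Lambda^{2M+3}e^{-h},$$

which is summable over $j$.

*5) Epochs in which $E_{j-1}\cap E_j$ fails.* Steps 1–4 cost at most $C\Lambda^4$. Apart from at most two rounds, every round of Step 5 that is not quiet contains a probe or a correction.

Each record has at most $\omega^5\Lambda$ entries. Since $x_n,v\in\Gamma$, each entry contributes at most $2\log\Lambda$ to $|S-\hat S|$. Each correction reduces $|S-\hat S|$ by $h\ge1$. So at most $C\Lambda^2$ rounds are not quiet.

Including (10), the cost outside quiet rounds is at most $C\Lambda^4/\Delta$. By (9), these epochs contribute at most $C/\Delta$ in total.

*6) Epochs in which $E_{j-1}\cap E_j$ holds.* Now every user has $|x_n-\theta_n|\le3\rho$ for all $n$, and $\rho=o(\gamma)$. The order statistics of $(x_n)$ are equally close to those of $\Theta$. So if $\Delta<\gamma/2$, all users raise their flags in Step 2. If $\Delta\ge2\gamma$, none does.

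Suppose $\Delta\ge\gamma/2$, so that the epoch is clean. Since $\rho_{j-1}+\rho_j=o(\gamma_j)$, the labels of Steps 1 and 2 are correct. If Step 4 is reached, then for every inferior $n$,

$$\theta_*-3/\Lambda\le v\le\theta_*,\qquad\Delta_n/2\le v-x_n\le2\Delta_n.\tag{11}$$

Hence no flag is raised in Steps 3 or 4.

In Step 5, the empirical frequencies of the record of $n$ are within $C\rho$ of $p_{x_n}$. Therefore

$$|S-gs|\le Cs\rho\le C\omega^7\Lambda^{1/2}\le\Lambda.\tag{12}$$

The quantity $\hat S-gs$ starts at zero and is unchanged by probes. A correction moves it toward $S-gs$ without passing that value. Thus $|\hat S-gs|\le\Lambda$ throughout. Since $g\ge\Delta_n^2/16$ by (1) and (11), a probe is called for only when

$$s\le C\Lambda/\Delta_n^2\le4C\omega^4\Lambda<\omega^5\Lambda-1.\tag{13}$$

So no flag is raised in Step 5 either.

It follows that the epoch has no residual cost unless a flag is raised in Step 2, which requires $\Delta<2\gamma$. In that case Steps 1–3 cost at most $CW$, and the fallback follows. Since then $\omega\le(2/\Delta)^{1/2}$, (10) bounds the total by $C\Lambda/\Delta$.

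The condition $\Delta<2\gamma$ means $\Lambda<(2/\Delta)^{25}$. Every epoch $j\ge2$ begun by slot $T$ also has $\Lambda\le2\log T$. Summing over $\Lambda=2^j$ completes the proof. ∎

## Appendix B. Proof of Lemma 6

Fix a user and an inferior channel $n$. Let $J$ be the epoch containing slot $T$. We may assume $J\ge j_0$, so that $\Lambda_J\le2\log T$.

*1) Corrections.* Consider an epoch $j\ge j_0$ with $\Delta\ge\gamma/2$, and write $d=S-\hat S$. Condition on a history up to the start of Step 5 in which $|x_n-\theta_n|\le3\rho$, (11) holds, and the initial value satisfies $|d_0|\le C\omega^7\Lambda^{1/2}$. By (12), every clean epoch that reaches Step 5 has such a history. By (13), it then makes at most $\nu=\lceil C\Lambda/\Delta_n^2\rceil$ probes of $n$.

Each probe adds to $d$ the fresh increment $\xi=\log(p_{x_n}(Y)/p_v(Y))-g$, where $Y\sim p_{\theta_n}$. By (11),

$$|\xi|\le C\Delta_n,\qquad|\mathbb E\xi|=\Big|\sum_y(p_{\theta_n}(y)-p_{x_n}(y))\log\frac{p_{x_n}(y)}{p_v(y)}\Big|\le C\rho\Delta_n.$$

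Define the potential $\Phi(d)=d^2$ for $|d|\le h$ and $\Phi(d)=2h|d|-h^2$ otherwise. It is convex, satisfies $|\Phi'|\le2h$, and obeys

$$\Phi(d+\xi)\le\Phi(d)+\Phi'(d)\xi+\xi^2.$$

Each probe therefore increases $\Phi$ in conditional expectation by at most $C(h\rho\Delta_n+\Delta_n^2)\le C\Delta_n^2$, because $h\rho=o(\gamma)$. Each delivered correction decreases $\Phi$ by at least $\Phi(h)-\Phi(0)=h^2$.

Stop just before probe number $\nu+1$, or when Step 5 ends. Since $\Phi\ge0$, the expected number of corrections delivered up to then is at most

$$\frac{2h|d_0|+C\nu\Delta_n^2}{h^2}\le C\omega^7\Lambda^{1/6}+\frac{C\Lambda}{h^2}\le Ch.$$

In a clean epoch, this count includes all corrections for $n$. Summing over $j\le J$, the expected number of corrections in clean epochs is at most $Ch_J$.

*2) Probes.* Along the i.i.d. sequence of this user and channel, put

$$f_s(z)=\sum_{i\le s}\log p_z(Y_i),\qquad S_s^*=f_s(\theta_n)-f_s(\theta_*),\qquad B=\frac{\log T}M+4h_J.$$

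On $[\kappa/2,1-\kappa/2]$ we have $|f_s'|,|f_s''|\le Cs$. On $E_j$, we also have $|f_s'(\theta_n)|\le Cs\rho$ for $s\ge s_0$, since the score has mean zero. In Step 5 of a clean epoch, Taylor's theorem and (11) give

$$|S-S_s^*|\le|f_s(x_n)-f_s(\theta_n)|+|f_s(v)-f_s(\theta_*)|\le Cs\rho^2+Cs/\Lambda\le C\omega^9\le h.$$

Suppose a probe is made by slot $T$, at record length $s$, in a round of a clean epoch that starts with $|d|\le h$. Then $S_s^*\le\hat S+2h<B$. A probe in Step 1 also has $S_s^*<B$, because $S_s^*\le Cs_0\le(\log T)/M$.

Any other probe in a clean epoch lies in a round that starts with $|d|>h$. That round is either the first of Step 5 or follows a round with a correction for $n$. By part 1), the expected number of such probes is at most $J+Ch_J\le Ch_J$.

Each record length is probed at most once over the entire run. So the expected number of probes of $n$ in clean epochs is at most

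$$\mathbb E\,\#\{s\ge0:S_s^*<B\}+Ch_J.$$

The random walk $S^*$ has increments bounded by $C\Delta_n$, with mean $G(\theta_n,\theta_*)\ge\Delta_n^2/4$. By Wald's identity, its expected first passage time to level $B$ is at most $(B+C\Delta_n)/G(\theta_n,\theta_*)$. By Hoeffding's inequality, the probability that it is below $B$ exactly $i$ steps after that time is at most $e^{-ci\Delta_n^2}$. Hence

$$\mathbb E\,\#\{s\ge0:S_s^*<B\}\le\frac B{G(\theta_n,\theta_*)}+\frac C{\Delta_n^2}.$$

Multiply the number of probes by $(1-\epsilon)\Delta_n$ and add the corrections. The expected principal cost due to channel $n$ is at most $\frac{w_n}M\log T+Ch_J/\Delta_n$. Summing over $n\notin A_*$ and using $h_J\le(2\log T)^{1/3}$ proves the lemma. ∎
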